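# Pointwise adaptation to unknown orientation and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

We consider estimation at a point of a multivariate function whose anisotropy and orientation are unknown and whose local Hölder constant varies over the domain. We construct a selection rule over all ellipsoidal windows, with a risk bound that involves only the best window. We then determine, up to constant factors, the exponent of the noise level that is lost at almost every point through ignorance of the geometry. It is proportional to the tube doubling exponent of $\mathbb R^d$. In particular, no power is lost in dimensions two and three, and no power is lost in any dimension if and only if the Kakeya conjecture for Minkowski dimension is true.

## 1. Introduction

Suppose that a continuous function $F$ of $d\ge2$ variables is observed in Gaussian white noise,
$$Y(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt),\qquad t\in\mathcal D=(-4,4)^d,\quad 0<\varepsilon\le1/2 .$$
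We estimate $F(x)$ at points $x\in\mathcal D_0=[-1/2,1/2]^d$. For a fixed $r\geq 1$, the risk is
$$\mathcal R[\tilde F;F](x)=\{\mathbb E_F|\tilde F(x)-F(x)|^r\}^{1/r}.$$

Goldenshluger and Lepski (2008), hereafter GL, gave a rule that picks one estimator from a large collection at each point. Their largest collection consists of kernels on all rotated boxes. It was meant to let one pointwise procedure cope with unknown orientation, unknown anisotropy and inhomogeneous smoothness; see their Theorem 5, whose proof is omitted. We ask whether any procedure can succeed when these three difficulties occur together.

*Functional classes.* Fix an integer $k\ge1$. Let $\Delta_F(A)$ be the error of best uniform approximation of $F$ on the set $A$ by polynomials of degree less than $k$. For $\alpha\in(0,k]^d$, an orthonormal frame $E=(e_1,\dots,e_d)$ and $\lambda\in(0,1]$, let $U_\lambda$ be the centered ellipsoid with semi-axes $\lambda^{1/\alpha_i}$ along $e_i$. Put $\mathcal D_1=[-5/2,5/2]^d$.

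**Definition 1.** *Let $L:\mathcal D_1\to[1,\infty]$ be a Borel function. We write $F\in\mathbb H(\alpha,E,L)$ if*
$$\Delta_F(y+U_\lambda)\le L(y)\,\lambda\qquad\forall y\in\mathcal D_1,\ \forall\lambda\in(0,1].\tag{1}$$
*The union of these classes over all $E$ and all $\alpha$ with $\sum_i1/\alpha_i=1/\gamma$ is denoted by $\mathbb F(\gamma,L)$.*

For constant $L$, (1) is an anisotropic Hölder condition. In general, $L$ majorizes a maximal function of the kind studied by DeVore and Sharpley (1984), and the assumption $L\in\mathbb L_p$ plays the role of a Besov condition.

If $(\alpha,E)$ is known, a kernel estimator on a box inscribed in a suitable $U_\lambda$ has risk at most $CL(x)\varphi_\varepsilon$ at every $x$, where
$$\varphi_\varepsilon=\varepsilon^{2\gamma/(2\gamma+1)}.$$
This bound is uniform in $(\alpha,E)$, and the values of $L$ away from $x$ play no part in it. We compare it with
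$$\mathcal R^*_\varepsilon(x;L)=\inf_{\tilde F}\sup_{F\in\mathbb F(\gamma,L)}\mathcal R[\tilde F;F](x).$$

*Objective of the paper.* Define the price of adaptation $\pi_d(\gamma,p)$ as the least $\pi\ge0$ such that, for every $L\in\mathbb L_p$,
$$\mathcal R^*_\varepsilon(x;L)\le\varphi_\varepsilon\,\varepsilon^{-\pi-o(1)}\qquad\text{for almost every }x\in\mathcal D_0 .$$
Let $\tau_d$ be the exponent that measures how much a union of thin tubes in $\mathbb R^d$ can grow when each tube is doubled. Our main result, Theorem 2, states that for $\gamma<k/d$ and $p\gamma>(d+1)(d+2)$,
$$c\,\tau_d/p\ \le\ \pi_d(\gamma,p)\ \le\ 2\tau_d/p,\qquad c=c(d,\gamma,k)>0.\tag{2}$$
The upper bound is attained by one estimator that depends on none of $\gamma,p,L$. The lower bound holds even for estimators that know them.

It follows that the price vanishes in all dimensions exactly when every Besicovitch set has full Minkowski dimension. The upper bound rests on a new selection rule and a new local inequality (Theorem 1). We also show that the Besov part of GL's Theorem 5 does not hold as stated (Proposition 3).

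Section 2 introduces the geometric exponents and the bias term. Section 3 presents the procedure and compares it with earlier ones. Section 4 contains the minimax results. The theorems are proved in Sections 5 and 6, and Propositions 1 and 3 in the Appendix.

## 2. Preliminaries

We write $\mathbb B$ for the Euclidean unit ball and $|A|$ for outer Lebesgue measure. For a centrally symmetric convex body $P$, the set $RP$ is its dilation by $R$ about its center. Constants $c,C>0$ may change from line to line.

*Two geometric exponents.* A $\delta$-tube is the $\delta$-neighborhood of a unit segment. Let $\tau_d$ be the infimum of those $s\ge0$ for which
$$\Big|\bigcup 2T\Big|\le C_s\,\delta^{-s}\Big|\bigcup T\Big|$$
for all $\delta\in(0,1)$ and all finite families of $\delta$-tubes $T$ in $\mathbb R^d$. The *tube doubling conjecture* says that $\tau_d=0$; see Wang and Zahl (2025), Section 1.6.

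A Besicovitch set is a compact set containing a unit segment in every direction. Let $d-\kappa_d$ be the infimum of the lower Minkowski dimensions of such sets in $\mathbb R^d$. The *Kakeya conjecture for Minkowski dimension* says that $\kappa_d=0$.

Besicovitch sets have full Hausdorff dimension for $d=2$ (Davies (1971)), for $d=3$ (Wang and Zahl (2025), Theorem 1.1) and, according to the preprint OpenAI (2026), for $d=4$. Hausdorff dimension never exceeds lower Minkowski dimension, so $\kappa_d=0$ in these cases.

**Proposition 1.** *One has $\kappa_d-1\le\tau_d\le\kappa_d$. Moreover, $\tau_d=0$ for all $d$ if and only if $\kappa_d=0$ for all $d$.*

*Remark 1.* This is a discretized form of relations found by Keleti (2016) and Keleti and Máthé (2022). The use of projective maps, random shears and Cartesian products below follows those papers.

*Local bias.* A *window* is a centered ellipsoid contained in $\mathbb B$. Put $\theta=1/(d+1)$. For a window $U$ and $x\in\mathcal D_0$, define
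$$\Delta_n(U)=\sup_{y\in x+(2^nU\cap\mathbb B)}\Delta_F(y+2^{-\theta n}U),\qquad B_U(x)=\sum_{n\ge0}(n+1)\Delta_n(U).\tag{3}$$
Thus $F$ is examined on copies of $U$ that shrink as they move away from $x$. Clearly $B_V\le B_U$ if $V\subseteq U$.

## 3. Selection procedure and local inequality

### 3.1. Auxiliary estimators

Fix a bounded even function $g$, supported on $[-1,1]$, with $\int g=1$ and $\int t^jg(t)\,\mathrm dt=0$ for $1\le j<k$.

Let $U,V$ be windows of equal volume. By the singular value decomposition, there are a matrix $A$ and numbers $\rho_i>0$ with $\prod\rho_i=1$ such that
$$U=\sqrt d\,A\mathbb B,\qquad V=\sqrt d\,A\,\mathrm{diag}(\rho)\mathbb B .$$
For $a\in(0,\infty)^d$, let $K_a$ be the image of the signed density $\prod_ig(t_i)$ under the map $A\,\mathrm{diag}(a)$. It is supported on the parallelepiped $\Pi(a)=A\,\mathrm{diag}(a)[-1,1]^d$.

Let $J\ge0$ be the least integer with $2^{-J}\le\rho_i\le2^J$ for all $i$. For $j=0,\dots,J$, set
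$$\begin{aligned}a^j_i&=2^{-\theta j}, & b^j_i&=\min(2^j,\,2^{-\theta J}\rho_i),\\ a^{2J-j}_i&=\min(2^j\rho_i,\,2^{-\theta J}),\qquad & b^{2J-j}_i&=2^{-\theta j}\rho_i .\end{aligned}\tag{4}$$
The two lines agree at $j=J$. The vectors $a^m$ decrease from $a^0=(1,\dots,1)$, with $a^{m+1}\ge a^m/2$, and the vectors $b^m$ increase to $b^{2J}=\rho$. Define
$$K_{U,V}=K_{a^0}+K_{b^{2J}}-\sum_{m=0}^{2J}K_{a^m}*K_{b^m}+\sum_{m=0}^{2J-1}K_{a^{m+1}}*K_{b^m},\tag{5}$$
and $\hat F_{U,V}(x)=\int K_{U,V}(x-t)\,Y(\mathrm dt)$.

**Proposition 2.** *With $C$ depending only on $d$ and $g$,*
$$\|K_{U,V}\|_2\le C|U|^{-1/2},\qquad |K_{U,V}*F(x)-F(x)|\le C\min\{B_U(x),B_V(x)\}.$$

### 3.2. Selection rule

Consider the ellipsoids $A\mathbb B$, where $A$ is invertible, has norm at most 2 and has entries in $(4d)^{-1}\varepsilon^2\mathbb Z$. For $0\le j\le N=\lceil\log_2(2/\varepsilon^2)\rceil$, let $\mathcal V_j$ consist of those of their dilates that have volume $2^{-jd}|\mathbb B|$ and lie in $\mathbb B$. Put
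$$\hat F_j(x)=\min_{U\in\mathcal V_j}\ \max_{V\in\mathcal V_j}\hat F_{U,V}(x),\qquad Q_j=\varkappa\,\varepsilon\,2^{jd/2}\sqrt{\ln(1/\varepsilon)},\tag{6}$$
where $\varkappa=\varkappa(d,g,r)$ is a sufficiently large constant. Finally, let
$$\hat R_j=\max_{i\ge j}\big[|\hat F_j(x)-\hat F_i(x)|-2Q_i\big]_+,\qquad \hat\jmath=\arg\min_j\{\hat R_j+2Q_j\},\qquad \hat F(x)=\hat F_{\hat\jmath}(x).\tag{7}$$

### 3.3. Discussion

Kerkyacharian *et al.* (2001) select among boxes parallel to the axes. Lepski and Serdyukova (2014) treat an unknown direction together with inhomogeneous smoothness in the planar single index model. Unknown rotations with homogeneous smoothness appear in Lepski and Rebelles (2020) and Serdyukova (2026), where they cost a logarithm.

Several ingredients of our rule are known. Comparing two windows through an auxiliary estimator is the idea of Kerkyacharian *et al.* (2001) and GL, and (7) is GL's form of the method of Lepski (1990). The min–max in (6) is the device used by Juditsky and Nemirovski (2020) for unions of convex sets. The alternating sum (5) is of the type introduced by Smolyak (1963).

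The new element is the path (4), which replaces GL's single convolution of two kernels. That convolution carries the bias of one kernel, undiminished, along the whole length of the other. When rotations are allowed, GL's integrated bias is therefore a maximal function over thin tubes, and the Hardy–Littlewood bound in their formula (73) is not available. This affects the rule itself, as well as its analysis.

**Proposition 3.** *Let $1\le p<d$ and $s>d/p$. Consider the rule of GL, Section 4.5, with the constant $\mathcal C_2$ and the kernel order $l$ large enough. There is a measurable selection satisfying their condition (23) whose maximal $\mathbb L_r$-risk over the Besov ball $\mathbb B^s_{p,\infty}(d,1)$ is at least $\varepsilon^{s/(s+d/2)-c}$, for some $c>0$ and all small $\varepsilon$.*

For $sp>d(r-p)/2$, part 3 of their Theorem 5 asserts the rate $(\varepsilon\sqrt{\ln(1/\varepsilon)})^{s/(s+d/2)}$. Remark 4 below shows that, for large $s$, our rule is free of this defect.

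### 3.4. Upper bound

**Theorem 1.** *For every continuous $F$ and every $x\in\mathcal D_0$,*
$$\mathcal R[\hat F;F](x)\le C\inf_U\Big\{B_U(x)+\varepsilon\sqrt{\ln(1/\varepsilon)/|U|}\Big\},$$
*where the infimum is over all windows containing $\varepsilon^2\mathbb B$, and $C=C(d,g,r)$.*

The bias term contains no supremum over competing windows.

## 4. Minimax rate at almost every point

We assume $\gamma<k/d$, which just says that $\mathbb F(\gamma,L)$ includes anisotropic classes.

**Theorem 2.** *Let $d\ge2$, $0<\gamma<k/d$ and $(d+1)(d+2)/\gamma<p<\infty$.*

(i) *For every $L\in\mathbb L_p$ and almost every $x\in\mathcal D_0$,*
$$c\,\varphi_\varepsilon\le\mathcal R^*_\varepsilon(x;L)\le\sup_{F\in\mathbb F(\gamma,L)}\mathcal R[\hat F;F](x)\le\varphi_\varepsilon\,\varepsilon^{-2\tau_d/p-o(1)}\qquad\text{as }\varepsilon\to0.$$

(ii) *There are $L\in\mathbb L_p$ and a sequence $\varepsilon_j\to0$ such that, for almost every $x\in\mathcal D_0$ and all $j\ge j(x)$,*
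$$\mathcal R^*_{\varepsilon_j}(x;L)\ge c\,\varphi_{\varepsilon_j}\,\varepsilon_j^{-c\tau_d/p}.$$

*In both parts, $c>0$ depends only on $d,\gamma,k$.*

This gives (2). Combining it with Proposition 1, we obtain the following criterion.

**Corollary 1.** *For $d,\gamma,p$ as in Theorem 2, the following are equivalent.*

(a) *The tube doubling conjecture holds in $\mathbb R^d$.*

(b) *For every $L\in\mathbb L_p$, the maximal risk of $\hat F$ over $\mathbb F(\gamma,L)$ is $\varepsilon^{2\gamma/(2\gamma+1)+o(1)}$ at almost every point.*

(c) *For every $L\in\mathbb L_p$, the minimax risk is $\varepsilon^{2\gamma/(2\gamma+1)+o(1)}$ on a set of points of positive measure.*

*These statements hold whenever $\kappa_d=0$, and they imply $\kappa_d\le1$. They hold in all dimensions if and only if the Kakeya conjecture for Minkowski dimension holds in all dimensions.*

Thus (b) is true for $d=2,3$, and for $d=4$ by the preprint cited above.

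*Remark 2.* The mechanism of the lower bound is as follows. A thin smooth ridge through $x$ cannot be distinguished from the same ridge with a short piece near $x$ removed. The broken ridge has a different anisotropy, and it satisfies (1) provided $L$ is moderately large along its two remaining parts. If tube doubling fails, a set of small measure contains such parts for almost all $x$ at once, each $x$ having its own direction.

*Remark 3.* Part (ii) gives a polynomial loss for smaller $p$ as well when $\tau_d>0$, since the spaces $\mathbb L_p(\mathcal D_1)$ are nested. We do not claim that the range of $p$ in part (i) is optimal, and we do not determine the subpolynomial factor.

## 5. Proof of Theorem 1

The first two steps prove Proposition 2.

$1^0$. *Variance.* Young's inequality, applied in each coordinate, gives
$$\|K_a*K_b\|_2^2\le C\Big(|U|\prod_i\max(a_i,b_i)\Big)^{-1}.$$
Let $P_m=\prod_i\max(a^m_i,b^m_i)$. We claim that $P_j\ge2^{\theta j-1}$ for $j\le J$. Note that $1-\theta d=\theta$ and that
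$$\prod_i\max(1,\rho_i)=\prod_i\max(1,1/\rho_i)\ge2^{J-1}.$$
If $2^{-\theta J}\rho_i\ge2^j$ for some $i$, then $P_j\ge2^{j-\theta(d-1)j}\ge2^{\theta j}$. Otherwise,
$$P_j\ge2^{-\theta dJ}\prod_i\max(1,\rho_i)\ge2^{\theta J-1}.$$
Replacing $\rho_i$ by $1/\rho_i$ gives the same bound for $P_{2J-j}$. Since $a^{m+1}\ge a^m/2$, the $\mathbb L_2$-norms of the terms of (5) sum to at most $C|U|^{-1/2}\sum_j2^{-\theta j/2}$.

$2^0$. *Bias.* Let $D_aF=F-K_a*F$. These operators commute. Expanding the products shows that
$$F-K_{U,V}*F=\sum_{m=0}^{2J}D_{a^m}D_{b^m}F-\sum_{m=0}^{2J-1}D_{a^{m+1}}D_{b^m}F .\tag{8}$$
As $K_a$ reproduces polynomials of degree less than $k$,
$$|D_aD_bF(x)|\le(1+\|g\|_1^d)^2\sup_{y\in x+\Pi(b)}\Delta_F(y+\Pi(a)).\tag{9}$$

Take a term $D_{a^{m'}}D_{b^m}F$ of (8), so that $m'\in\{m,m+1\}$. With $n=\min(m,J)$, (4) gives
$$\Pi(a^{m'})\subseteq2^{-\theta n}U,\qquad\Pi(b^m)\subseteq2^nU\cap V .$$
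The term is therefore at most $C\Delta_n(U)$. Each $n<J$ occurs twice, and $n=J$ occurs at most $2(J+1)$ times. Hence (8) is at most $CB_U(x)$ in absolute value.

With $n=\min(2J-m',J)$, (4) also gives
$$\Pi(b^m)\subseteq2^{-\theta n}V,\qquad\Pi(a^{m'})\subseteq2^nV\cap U .$$
Using (9) with $a$ and $b$ exchanged, we get the bound $CB_V(x)$.

$3^0$. *Noise.* Let
$$\zeta=\max_j\max_{U,V\in\mathcal V_j}\big[|\hat F_{U,V}(x)-K_{U,V}*F(x)|-Q_j\big]_+ .$$
This maximum involves at most $C(N+1)\varepsilon^{-4d^2}$ centered Gaussian variables. Those of level $j$ have standard deviation at most $C\varepsilon2^{jd/2}\le C\varepsilon^{1-d}$. The Gaussian tail bound gives $\mathbb E\zeta^r\le\varepsilon^r$ for $\varkappa$ large enough.

$4^0$. *Selection.* Let $U_*$ minimize $B_U(x)$ over $\mathcal V_j$, and put $\beta_j=CB_{U_*}(x)$, with $C$ from Proposition 2. By (6),
$$\min_U\hat F_{U,U_*}(x)\le\hat F_j(x)\le\max_V\hat F_{U_*,V}(x).$$
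Proposition 2 applies to both sides, so $|\hat F_j(x)-F(x)|\le\beta_j+Q_j+\zeta$.

If $U\in\mathcal V_j$ and $j<N$, then $\frac12U\in\mathcal V_{j+1}$. Thus $\beta_j$ is non-increasing, and $\hat R_j\le2\beta_j+2\zeta$. For every $j$, (7) gives
$$|\hat F_{\hat\jmath}(x)-\hat F_j(x)|\le(\hat R_{\hat\jmath}+2Q_{\hat\jmath})+(\hat R_j+2Q_j)\le2(\hat R_j+2Q_j).$$
Consequently,
$$|\hat F(x)-F(x)|\le5(\beta_j+Q_j+\zeta).\tag{10}$$

$5^0$. *Discretization.* Let $U=A_0\mathbb B$ be a window containing $\varepsilon^2\mathbb B$. Rounding the entries of $A_0$ gives a matrix $A$ of our grid with $\|A-A_0\|\le\varepsilon^2/4$, so that $\frac34U\subseteq A\mathbb B\subseteq\frac54U$.

Let $j\le N$ be the least index with $2^{-jd}|\mathbb B|\le2^{-d}|U|$. The dilate of $A\mathbb B$ with volume $2^{-jd}|\mathbb B|$ lies in $U$. Hence $\beta_j\le CB_U(x)$ and $Q_j\le C\varepsilon\sqrt{\ln(1/\varepsilon)/|U|}$. The theorem follows from (10). □

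## 6. Proof of Theorem 2

### 6.1. Covering lemmas

We repeatedly use the following fact, which is proved by taking a maximal $\delta$-separated subset. For $h\ge1$, the $h\delta$-neighborhood of a set in $\mathbb R^m$ has at most $Ch^m$ times the measure of its $\delta$-neighborhood.

Let $\delta\in(0,1)$, and let $Z$ be a non-empty subset of $[-1,1]^{d-1}\times[-1,1]^{d-1}$. A pair $(a,v)\in Z$ represents the line $\{(a+tv,t):t\in\mathbb R\}$. Let $m(t)$ be the measure of the $\delta$-neighborhood of
$$\{(a+tv)/\sqrt{1+t^2}:(a,v)\in Z\}\subset\mathbb R^{d-1}.$$
We regard $t$ as a point of the projective line, with $t=\infty$ corresponding to the set of slopes $v$. Put
$$M(I)=\int_I\frac{m(t)\,\mathrm dt}{1+t^2},\qquad\Gamma(I,h)=\{(a+tv+w,t):(a,v)\in Z,\ t\in I,\ |w|<h\delta\}.$$
By Fubini's theorem and the fact above,
$$|\Gamma(I,h)|\asymp M(I)\qquad\text{for fixed bounded }I\text{ and fixed }h,\tag{11}$$
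$$|\Gamma(I,h)|\le CR^{d+1}M(I)\qquad\text{if }I\subseteq[-R,R]\text{ and }1\le h\le R.\tag{12}$$

An invertible $2\times2$ matrix $(g_{ij})$ acts on pairs by
$$(a,v)\mapsto(g_{11}a+g_{12}v,\ g_{21}a+g_{22}v).$$
After multiplication by a scalar, it maps $Z$ to another admissible set $Z'$. Let $\phi(t)=(g_{12}+tg_{22})/(g_{11}+tg_{21})$. Then $m_{Z'}(t)\asymp m_Z(\phi(t))$, and $\phi$ is bi-Lipschitz on the projective line. Hence
$$M_{Z'}(I)\asymp M_Z(\phi(I)),\tag{13}$$
with constants depending only on $d$ and the norms of the matrix and its inverse.

Let $\sigma$ be the infimum of those $s\ge0$ for which $M(\mathbb R)\le C_s\delta^{-s}M([-1,1])$ for all $Z$ and $\delta$. By (13), any other proper arc may replace $[-1,1]$ in this definition. Since $c\delta^{d-1}\le m\le C$, we have $\sigma\le d-1$.

**Lemma 1.** $\sigma\le\tau_d$.

**Proof.** Let $s>\tau_d$. We may assume $\delta\le0.1$ and, by (13) with a scalar matrix, $|v|\le0.1$. On each line take the unit segment centered at $(a,0)$.

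The corresponding $\delta$-tubes lie in $\Gamma([-0.6,0.6],2)$, and their doubles cover $\Gamma([-0.9,0.9],1)$. Finitely many of the doubles suffice for this. By (11) and a rescaling of $t$,
$$M(I')\le C\delta^{-s}M(I),\qquad I=[-1,1],\quad I'=[-3/2,3/2].$$
The map $\phi(t)=(t+0.95)/(1+0.95t)$ preserves $I$, so (13) gives the same bound for $M(\phi(I'))$. It sends the complement of $I'$ into $(1,1.3)\subset I'$. Thus $I'$ and $\phi(I')$ cover the projective line. □

**Lemma 2.** *Let $s>\sigma$, $\delta\in(0,1)$, $h>0$ and $R\ge1$, and let $S\subset\mathbb R^d$ be measurable. Consider all centrally symmetric convex bodies $P\subseteq S$ with $z+\delta h\mathbb B\subseteq P\subseteq z+2h\mathbb B$, where $z$ is the center of $P$. Then*
$$\Big|\bigcup RP\Big|\le C_s\,\delta^{-s}R^{d+1}|S|.$$

**Proof.** By scaling, take $h=1$. Write each point of the union as $x=z+Ru$, with $z\pm u\in P$. The points with $|u|\le\delta$ lie within $R\delta$ of the center of a $\delta$-ball in $S$. They have measure at most $CR^d|S|$.

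Sort the other points into classes according to three data:

- the number $\ell\in\{\delta,2\delta,4\delta,\dots\}$ with $\ell\le|u|<2\ell$;
- the coordinate of $u$ that is largest in absolute value;
- the cube containing $z$ in a grid of mesh $\ell/(8d)$.

Fix a class. Take the center of its cube as the origin, $\ell$ as the unit of length and the distinguished coordinate as $t$. The lines through $z$ and $x$ then form an admissible set $Z$. We use it with thickness $\delta'=\delta/(2\ell)\ge\delta/4$.

By convexity, $P$ contains the $\delta'$-neighborhood of the segment $z+[-u/2,u/2]$. So, for $I=[-1/(4d),1/(4d)]$, the set $\Gamma(I,1)$ lies in $S\cap C\mathbb B$. The class itself lies in $\Gamma([-3R,3R],1)$. For $\sigma<s'<s$, (12), the definition of $\sigma$ and (11) bound its measure by
$$CR^{d+1}M(\mathbb R)\le CR^{d+1}\delta^{-s'}|S\cap C\mathbb B|.$$
For fixed $\ell$, the balls belonging to the different classes have bounded overlap. There are $O(\ln(2/\delta))$ values of $\ell$, and this factor is absorbed by $\delta^{s'-s}$. □

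Applying Lemma 2 to tubes with $R=2$ gives $\tau_d\le\sigma$. Therefore $\sigma=\tau_d$.

**Lemma 3.** *Let $0<s<\tau_d$. For arbitrarily small $\delta$ there is a set $X\subset C\mathbb B$ of positive measure with the following property. For every $R\ge1$ there is a Borel set $S$ with*
$$|S|\le CR^{d+1}\delta^s|X|$$
*such that each $x\in X$ has a unit vector $e$ for which*
$$\{x+te+w:\ 1\le|t|\le R,\ |w|\le\delta\}\subseteq S.$$

**Proof.** Let $I$ be the arc $\{|t|\ge1\}$. Since $s<\sigma$, the ratio $\delta^sM(\mathbb R)/M(I)$ is unbounded. It is at most $C\delta^{1-d}$, so it exceeds 2 for some $Z$ with arbitrarily small $\delta$. For these,
$$M([-1,1])\ge\delta^{-s}M(I).\tag{14}$$
Take $X=\Gamma([-1,1],1)$ and $S=\Gamma(\{1\le|t|\le CR\},C)$. The measure bound follows from (11), (12) and (14).

A point $x\in X$ is within $\delta$ of a line of $Z$, whose direction $e$ has last coordinate at least $1/\sqrt d$. Suppose that $3\sqrt d\le|t|\le3\sqrt dR$ and $|w|\le3\sqrt d\,\delta$. Then $x+te+w$ is within $C\delta$ of that line, and its last coordinate has modulus between 1 and $CR$. So it lies in $S$. It remains to shrink both sets by the factor $3\sqrt d$. □

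### 6.2. The upper bound

Let $F\in\mathbb H(\alpha,E,L)$ with $\sum1/\alpha_i=1/\gamma$. Take $U=U_\lambda$ with $\lambda=\varphi_\varepsilon$, and let $\varepsilon$ be so small that $2^k\lambda\le1$. Since $\gamma\le\alpha_i\le k$, the window $U$ contains $\varepsilon^2\mathbb B$, and
$$2^{1-\theta n}U\subseteq U_{\lambda'}\qquad\text{for }\lambda'=2^{k-\theta\gamma n}\lambda .$$

Let $P=y+2^{-\theta n}U\subset\mathcal D_1$ be one of the ellipsoids in (3). For every $z\in P$ we have $P\subseteq z+2^{1-\theta n}U$. Hence (1) gives
$$\Delta_F(P)\le2^{k-\theta\gamma n}\lambda\,\inf_PL.\tag{15}$$
Moreover, $x\in R_nP$ with $R_n=2^{(1+\theta)n}$. So the bias can be large only if $L$ is large on an entire ellipsoid whose dilate reaches $x$.

Since $(1+\theta)/\theta=d+2$, the condition on $p$ allows us to choose $\beta$ with
$$(d+1)(1+\theta)/p<\beta<\theta\gamma .$$
Fix $s>\tau_d$ and put $u_j=(j^24^{js})^{1/p}$. Let $X_{j,n}$ be the union of $R_nP$ over all ellipsoids $P\subseteq\{L>u_j2^{\beta n}\}$ with semi-axes between $4^{-j}2^{-\theta n}$ and $2^{-\theta n}$. This set does not depend on $F$, $\alpha$ or $E$. By Lemma 2 and Markov's inequality,
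$$\sum_{j\ge1}\sum_{n\ge0}|X_{j,n}|\le C\|L\|_p^p\sum_{j,n}j^{-2}\,2^{n[(d+1)(1+\theta)-\beta p]}<\infty .$$

Thus almost every $x$ lies outside $\bigcup_nX_{j,n}$ for all large $j$. For such $x$ and $j$, and $2^{-j}\le\varepsilon<2^{1-j}$, (15) yields
$$B_U(x)\le C\lambda u_j\sum_n(n+1)2^{(\beta-\theta\gamma)n}\le C\varphi_\varepsilon u_j .$$
Also $\varepsilon|U|^{-1/2}=C\varphi_\varepsilon$. By Theorem 1, the risk is at most $\varphi_\varepsilon\varepsilon^{-2s/p-o(1)}$, uniformly over $\mathbb F(\gamma,L)$. Letting $s\downarrow\tau_d$ along a sequence proves the upper bound in part (i).

*Remark 4.* For a single pair $(\alpha,E)$ no tube doubling is needed. Bound $\inf_PL^p$ in (15) by $|P|^{-1}$ times the integral of $L^p$ over $(x+2^{n+1}U)\cap\mathcal D_1$, and integrate in $x$. This gives $\|B_U\|_p\le C\lambda\|L\|_p$ when $p\ge1$ and $p\gamma>d(d+2)$. With $r=p$, the $\mathbb L_p$-risk of $\hat F$ is then $O((\varepsilon\sqrt{\ln(1/\varepsilon)})^{2\gamma/(2\gamma+1)})$. This covers the functions used for Proposition 3 when $s$ is large and $k\ge s$. They satisfy (1) with $\alpha_i=s$ and $L(y)=1+CA\sum_i(\delta+|y-z_i|)^{-s}$, which is bounded in $\mathbb L_p$.

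### 6.3. The lower bounds

We use the standard two-point bound. If $F_0,F_1\in\mathbb F(\gamma,L)$ and $\|F_0-F_1\|_2\le\varepsilon$, then
$$\mathcal R_\varepsilon^*(x;L)\ge c\,|F_0(x)-F_1(x)|.$$

$1^0$. *Two anisotropies.* Fix $a\in(d\gamma,k)$ and define $b$ by $1/a+(d-1)/b=1/\gamma$. Then $\omega=1/b-1/a>0$. For $0\le\eta\le(1/a-1/k)/(d-1)$, put
$$1/a'=1/a-(d-1)\eta,\qquad1/b'=1/b+\eta .$$
Both $\alpha=(a,b,\dots,b)$ and $\alpha'=(a',b',\dots,b')$ are allowed in $\mathbb F(\gamma,L)$. For small $\lambda$, write
$$\ell=\lambda^{1/a},\quad w=\lambda^{1/b},\quad\varrho=\lambda^{-\eta},\qquad\ell'=\lambda^{1/a'}=\varrho^{d-1}\ell,\quad w'=\lambda^{1/b'}=w/\varrho .$$

$2^0$. *A ridge and a broken ridge.* Let $\psi$ and $\chi$ be smooth functions with values in $[0,1]$. We require that $\psi$ be supported in $\mathbb B$ with $\psi(0)=1$, and that $\chi$ be supported in $[-3,3]$ and equal to 1 on $[-2,2]$.

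Given $x\in\mathcal D_0$ and a frame $E$ with first vector $e$, write points as $x+te+z$ with $z\perp e$. For a small constant $c_0$, define
$$F_1=c_0\lambda\,\psi(t/\ell',z/w'),\qquad F_0=F_1\cdot\big(1-\chi(t/\ell)\big).$$
We check (1) at the level $u\lambda$. For $u\ge1$ it holds for both functions with $L=1$, because they are bounded by $\lambda$. Now let $u<1$.

In the coordinates $(t/\ell',z/w')$, the window for $\alpha'$ has semi-axes at most $u^{1/k}$. Taylor's formula gives $\Delta_{F_1}\le Cc_0\lambda u$. So $F_1\in\mathbb H(\alpha',E,1)$.

In the coordinates $(t/\ell,z/w)$, the derivatives of $F_0$ of order $k$ are at most $Cc_0\lambda\varrho^k$. So $\Delta_{F_0}\le\varrho^k\lambda u$ on every translate of the window for $\alpha$. This error vanishes unless the translate meets the support of $F_0$, which forces its center into
$$T(x,e)=\{x+te+z:\ \ell\le|t|\le2\ell',\ |z|\le2w\}.$$
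Therefore $F_0\in\mathbb H(\alpha,E,L)$ whenever $L\ge\varrho^k$ on $T(x,e)$.

Since $\|F_1\|_2^2\le\lambda^{2+1/\gamma}$, comparing $F_1$ with zero gives the first inequality of part (i). It also gives part (ii) when $\tau_d=0$.

Next, $F_1(x)-F_0(x)=c_0\lambda$ and
$$\|F_1-F_0\|_2^2\le Cc_0^2\lambda^2\ell\,(w')^{d-1}\le\lambda^{2+1/\gamma+(d-1)\eta}.$$
Hence, if $L\ge\varrho^k$ on $T(x,e)$ for some $e$, then
$$\mathcal R^*_\varepsilon(x;L)\ge c\lambda\qquad\text{when }\lambda=\varepsilon^{2\gamma/(2\gamma+1+(d-1)\gamma\eta)}.\tag{16}$$

$3^0$. *Many points at once.* Suppose that $\tau_d>0$. Apply Lemma 3 with $s=\tau_d/2$ and $R=2\varrho^{d-1}$, where $\lambda$ is defined by $\delta=2\lambda^\omega$. Dilate the resulting sets by $\ell$. For arbitrarily small $\lambda$, we obtain sets $X\subset\mathbb B$ and $S$ such that every $x\in X$ has some $T(x,e)\subseteq S$, and
$$\varrho^{kp}|S|\le C\lambda^{\omega\tau_d/2-\eta(kp+d^2)}|X|.$$
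Take $\eta=c_1\tau_d/p$. We have $kp+d^2\le(k+\gamma)p$ and $\tau_d/p\le\gamma$. So for a small $c_1=c_1(d,\gamma,k)$, this $\eta$ is allowed in $1^0$, and
$$\varrho^{kp}|S|\le C\lambda^{\omega\tau_d/4}|X|.\tag{17}$$

$4^0$. *Almost every point.* We finish with random translations, as in Stein (1961). For each $j\ge1$, take a configuration from $3^0$ with $\lambda=\lambda_j\le2^{-j}$. Translate it by $\lceil4^dj/|X|\rceil$ independent vectors, uniformly distributed in $[-2,2]^d$.

A given point of $\mathcal D_0$ misses all the translates of $X$ with probability at most $e^{-j}$. Fix translations that leave uncovered a part of $\mathcal D_0$ of measure at most $e^{-j}$. Let $S_j$ be the union of the corresponding translates of $S$, and define
$$L^p=1+\sum_j\varrho_j^{kp}\,\mathbf 1_{S_j}.$$
By (17), $\int_{\mathcal D_1} L^p\le C+C\sum_jj\lambda_j^{\omega\tau_d/4}<\infty$.

By the Borel–Cantelli lemma, almost every $x\in\mathcal D_0$ is covered for all large $j$. For such $x$ and $j$, (16) applies with the noise level $\varepsilon_j$ corresponding to $\lambda_j$. Finally, $\lambda_j\ge\varphi_{\varepsilon_j}\varepsilon_j^{-c\tau_d/p}$. □

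## Appendix

**Proof of Proposition 1.** We use the notation of Section 6.1 and the equality $\sigma=\tau_d$.

$1^0$. Let $s<\kappa_d$. Some Besicovitch set has $\delta$-neighborhoods of measure at most $\delta^s$ along a sequence $\delta\to0$. A finite union of its translates contains, in every direction, a unit segment centered within $1/(16d)$ of the origin.

The directions $(v,1)$ with $v\in[-1,1]^{d-1}$ thus give a set $Z$ with $M([-1/(4d),1/(4d)])\le C\delta^s$. All slopes occur in $Z$, so $m(t)\ge1$ for $|t|\ge C/\delta$, and $M(\mathbb R)\ge c\delta$. Hence $\sigma\ge s-1$.

$2^0$. Let $0<s<\tau_d$. By (14), there are $Z$, arbitrarily small $\delta$ and $t_0$ with $m(t_0)\ge c\delta^{-s}M(\{|t|\ge1\})$. Apply (13) with a rotation that moves $t_0$ to $\infty$. Passing to a subsequence, we get
$$m(\infty)\ge c\delta^{-s}M(I_0)$$
for a fixed bounded interval $I_0$.

By a random choice, $C\ln(1/\delta)/m(\infty)$ translates of the set of slopes are $2\delta$-dense in $[-1,1]^{d-1}$. Translating the slopes shears $\mathbb R^d$ and preserves volume. Thickening the union of the sheared families, we obtain a finite union $Z(\delta)\subseteq[-1,1]^{2d-2}$ of closed cubes with two properties:

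- it contains every slope in $[-1,1]^{d-1}$;
- its segments over $I_0$ have a $\delta$-neighborhood of measure at most $C\delta^s\ln(1/\delta)$.

Let $Z_0=[-1,1]^{2d-2}$, and form $Z_{j+1}$ by replacing each cube of $Z_j$ with a homothetic copy of $Z(\delta_j)$. All slopes are kept. The segments of $Z_{j+1}$ have a $\delta_j$-neighborhood of measure at most $C_j\delta_j^s\ln(1/\delta_j)$, where $C_j$ depends only on $Z_j$. Choose $\delta_j$ so small that $\ln(1/\delta_j)\ge\max(C_j,j)$.

The segments of $\bigcap_jZ_j$ then form a compact set of lower Minkowski dimension at most $d-s$, with all slopes in $[-1,1]^{d-1}$. Dilating it and taking $d$ copies with permuted coordinates gives a Besicovitch set. Thus $\kappa_d\ge s$.

$3^0$. The $j$-fold Cartesian power of a Besicovitch set is a Besicovitch set, so $\kappa_{jd}\ge j\kappa_d$. If $\kappa_d>0$, then $\tau_{jd}\ge j\kappa_d-1>0$ for large $j$. □

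**Proof of Proposition 3.** Let $G$ be GL's kernel, which is Lipschitz and supported in $[-1/2,1/2]^d$. Let $T_\mu$ be the smoothing operator of the box $\mu$, and $v_\mu$ the volume of this box. GL's majorant is $q(v)=C\mathcal C_2\,\varepsilon\sqrt{(1+\ln(1/\varepsilon))/v}$. Their rule accepts any $\mu$ that minimizes
$$\Phi(\mu)=\sup_{\nu:\,v_\nu\le v_\mu}\big\{|\hat F_{\mu,\nu}-\hat F_\nu|-\tfrac12q(v_\nu)\big\}+q(v_\mu)$$
to within $q(2^{-d})/4$. Here $\hat F_{\mu,\nu}-\hat F_\nu$ has mean $T_\nu(T_\mu F-F)(x)$.

The noise in this difference has standard deviation at most $C\varepsilon v_\nu^{-1/2}$, and its covering numbers are polynomial in $1/\varepsilon$. So, for large $\mathcal C_2$, there is an event $\Omega$ of probability $1-o(1)$ on which the noise is at most $q(v_\nu)/2$ for all $\mu,\nu$.

$1^0$. *The function.* Choose $u_0\ne0$ with $\int G(u_0,u')\,\mathrm du'\ne0$. Let $z_1,z_2$ be orthogonal vectors of length $|u_0|/4$, and let $|x|\le|u_0|/40$. Take a smooth $\psi\ge0$, supported in $\mathbb B$ and equal to 1 on $\frac12\mathbb B$. Put
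$$F=A\sum_{i=1}^2\psi\big((\cdot-z_i)/\delta\big),\qquad A=c\,\delta^{s-d/p}.$$
By scaling, $F$ belongs to the Besov ball. For a small constant $a$, define $\delta$ by $q((a\delta)^d)=aA\delta$, that is,
$$\delta^{s+d/2+1-d/p}\asymp\varepsilon\sqrt{\ln(1/\varepsilon)}.$$
Let $h=\varepsilon^{1/(s+d/2)}$ be the usual optimal bandwidth. Since $p<d$, we have $\delta\le\varepsilon^ch$.

$2^0$. *On $\Omega$, every accepted box has sides at most $C\delta$.* Let $\mu_0$ be a cube of side $a\delta$. The function $T_{\mu_0}F-F$ is bounded by $CaA$ and supported within $2\delta$ of $z_1,z_2$. A box centered at $x$ that reaches this support has a side of length at least $c$. Hence $\Phi(\mu_0)\le C_1aA\delta$, with $C_1\ge1$ independent of $a$.

An accepted $\mu$ therefore satisfies $q(v_\mu)/2\le\Phi(\mu)\le2C_1aA\delta$. So $v_\mu\ge v_0$, where $q(v_0)=4C_1aA\delta$.

Let $\nu_i$ be a box of volume $v_0$ whose first side is the vector $(z_i-x)/u_0$ and whose other sides are equal. These sides are of order $\delta^{d/(d-1)}$, which is $o(\delta)$ and exceeds $\varepsilon^2$. By the choice of $u_0$,
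$$|T_{\nu_i}F(x)|\ge c_1A\delta .$$

Let $H$ be the longest side of $\mu$. It makes an angle of at least $c$ with the axis of one of the boxes $\nu_i$. Integrating first along these two directions, over a parallelogram of area at least $cH$, we get $|T_{\nu_i}T_\mu F(x)|\le CA\delta^2/H$. Thus
$$2C_1aA\delta\ge\Phi(\mu)\ge A\delta\,(c_1-C\delta/H-4C_1a).$$
For $a\le c_1/(12C_1)$, this gives $H\le C\delta$.

$3^0$. *The risk.* Put $h_1=\sqrt{\delta h}$, and let $f$ be the function $\psi((\cdot-x)/h_1)$ normalized in $\mathbb L_2$. Since $F$ vanishes on its support, the variable $\xi=\varepsilon^{-1}\int f\,\mathrm dY$ is standard normal. It is independent of $Y'(\mathrm dt)=Y(\mathrm dt)-\varepsilon\xi f(t)\,\mathrm dt$.

For boxes with sides at most $C\delta$, and $l$ large enough,
$$\|T_\mu f-f\|_\infty\le Ch_1^{-d/2}(\delta/h_1)^{l+1}=o(1).$$
On these boxes, the criteria $\Phi$ computed from $Y$ and from $Y'$ differ by $o(\varepsilon)|\xi|$.

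Let $\mu'$ be a measurable minimizer, to within $q(2^{-d})/8$, of the second criterion over these boxes. By $2^0$, $\mu'$ is accepted on $\Omega\cap\{|\xi|\le2\}$. Select $\mu'$ whenever it is accepted, and make any measurable accepted choice otherwise.

Now $\hat F_{\mu'}(x)$ is a function of $Y'$ plus $\varepsilon\xi f(x)$. So with probability at least $1/2$, the error of the selected estimator is at least
$$\varepsilon f(x)/2\ge c\,\varepsilon h^{-d/2}(h/\delta)^{d/4}\ge\varepsilon^{s/(s+d/2)-c}.$$
This holds for all $x$ in a fixed ball, which proves the proposition. □
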